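\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{mtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\hyp}{\mathrm{hyp}}
\newcommand{\one}{\mathbf{1}}

\title{Generalization bounds for quantum learners\\ from the maximum modulus principle}
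\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caro, Gur, Rouz\'e, Stilck Fran\c{c}a, and Subramanian bounded the expected generalization error of a quantum learner by classical mutual information, quantum mutual information, and Holevo information. Existing proofs delegate the non-commutative step to the Golden--Thompson inequality or to quantum data processing. We give a short proof of the full theorem that uses neither, and no variational formula. The non-commutative step consists of bounding one scalar function on a strip, by Cauchy--Schwarz and the maximum modulus principle, and differentiating it at the origin. The theorem then follows by taking one expectation. We also show that the theorem implies Golden--Thompson, so that every proof has to contain a step of this strength.
\end{abstract}

\section{Introduction}

A learner whose output reveals little about its training sample cannot overfit by much. Russo and Zou \cite{RZ16} and Xu and Raginsky \cite{XR17} made this principle quantitative through mutual information, and \cite{JHW17,BZV20} carried it beyond sub-gaussian losses. Caro, Gur, Rouz\'e, Stilck Fran\c{c}a, and Subramanian \cite{CGR24} proved a version for learners that measure and process quantum data, where the training and test systems may be entangled. Their model has since been studied through R\'enyi divergences \cite{WDH25}, differential privacy \cite{DWH26}, and $f$-divergences \cite{ZSL26}, with a modified notion of true risk.

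Proving the classical bound takes little more than $1+x\le e^x$. The quantum bound involves three operators that need not commute: the learner's output state, its decoupled version, and the loss. Its proofs have therefore relied on substantial theorems of matrix analysis. Here we replace those theorems by a direct argument of a few lines.

\subsection{Main results}

Our main contribution is a new proof of the main theorem of \cite{CGR24} (Theorem~1 there, stated in full in their Section~4.2).

\begin{mtheorem}[Informally stated; see Theorem~\ref{thm:main}]
Suppose that the quantum and the classical fluctuations of the loss have logarithmic moment generating functions (log-MGFs) bounded by $\psi_\pm$ and $\phi_\pm$, respectively. Then
\[
 \pm\gen_\rho(\alg)\le \psi_\mp^{*-1}\bigl(\E[I(\test;\hyp)]+\E[\chi]\bigr)+\phi_\mp^{*-1}\bigl(I(S;W)\bigr).
\]
\end{mtheorem}

Here $S$ is the classical data, $W$ is the classical hypothesis, and $\chi$ is the Holevo information that the test system holds about $W$ given $S$. The proof covers general log-MGF bounds, singular states, and continuous as well as discrete classical variables. The only external theorem it needs beyond basic linear algebra and integration is the maximum modulus principle for a scalar holomorphic function.

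Our second result is a converse. Even with no classical data and no quantum hypothesis, the theorem implies the Golden--Thompson inequality $\tr[e^{A+B}]\le\tr[e^Ae^B]$ for all Hermitian matrices $A,B$ (Proposition~\ref{prop:converse}).

\subsection{Discussion and outlook}

The converse limits what a simplification can achieve. The special structure of the learning model does not remove the non-commutative difficulty, so a self-contained proof of the theorem is also a proof of Golden--Thompson. Our argument shows that this difficulty can be met in less space than it takes to state and combine the usual tools.

Like \cite{CGR24}, we work with finite-dimensional quantum systems. It would be interesting to run the same argument for unbounded losses on infinite-dimensional systems, where differentiation at the edge of the strip needs justification.

\section{Technical overview}

\subsection{Earlier routes to quantum decoupling}

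The proofs known to us all pass through the inequality
\begin{equation}\label{eq:key}
 \tr[\sigma K]\le D(\sigma\|\tau)+\log\tr[\tau e^K]
\end{equation}
for states $\sigma,\tau$ and Hermitian $K$. This inequality is well known, and there are two established ways to reach it.

\paragraph{Through Golden--Thompson.}
In \cite{CGR24}, Petz's variational formula \cite{Pet88} yields \eqref{eq:key} with $\tr[e^{\log\tau+K}]$ in place of $\tr[\tau e^K]$, and Golden--Thompson closes the gap. The textbook proof of the latter combines an inequality for traces of powers with the Lie product formula \cite[Chapter~IX]{Bha97}. Alternatives use pinching on tensor powers, or interpolation of Schatten norms followed by the Lie product formula \cite{SBT17}. To get from \eqref{eq:key} to the theorem, \cite{CGR24} further use an inversion lemma for Legendre transforms \cite[Lemma~2.4]{BLM13}, the classical bound of \cite{JHW17,BZV20}, and concavity of $\psi_\pm^{*-1}$.

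\paragraph{Through data processing.}
One can instead measure $K$ and argue classically. This gives \eqref{eq:key} with the measured relative entropy \cite{BFT17}, as noted in a remark of \cite{CGR24} and used in \cite[Section~III]{WDH25}. To reach the quantities in the theorem, one must then show that measurements do not increase $D$. A short recent route starts from Frenkel's integral formula \cite{Fre23}, which Yoeli and Gour \cite{YG26} derive by shifting both operators, counting eigenvalues with Sylvester's law of inertia, and exchanging two integrals. Monotonicity of the integrand and the Donsker--Varadhan inequality then give \eqref{eq:key}.

\subsection{Proof overview}

We prove \eqref{eq:key} with no intermediate theorem. Normalize $\tr[\tau e^K]=1$ and consider
\[
 F(z)=\tr[\sigma^{1-z}\tau^z e^{zK}].
\]
This function has modulus at most $1$ on the lines $\re z=0$ and $\re z=\frac12$, hence between them. As $F(0)=1$, it follows that $F'(0)\le0$, and this is \eqref{eq:key}. For the theorem, we add \eqref{eq:key} to a scalar inequality for each value of $(S,W)$. We average before optimizing the parameters, so that only the definition of $\psi_\pm^{*-1}$ is needed.

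The closest earlier argument is that of Sutter, Berta, and Tomamichel \cite[Section~3]{SBT17}. They interpolate Schatten norms of products of complex matrix powers, and our edge estimates rest, as theirs do, on imaginary powers dropping out of the norms. Pairing with a complex power of a test element is Thorin's device from the Riesz--Thorin theorem. Lieb applied the maximum modulus principle to a trace function in \cite{Lie73} (see also \cite{Rus04}), and differentiating an interpolation inequality at an endpoint to obtain entropies goes back to Hirschman \cite{Hir57}. What we add is the observation that, with $\sigma^{1-z}$ as the test element, the derivative is already the desired inequality. Norm interpolation, the Lie product formula, and the variational formula then become unnecessary. We are not aware of an earlier appearance of this shortcut. The split of the error into a quantum and a classical part, and the entropy identity \eqref{eq:identity}, are from \cite{CGR24}; we prove both again below. The classical part is the usual Donsker--Varadhan change of measure, written pointwise.

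\section{Preliminaries and Notation}

Hilbert spaces are finite-dimensional and logarithms are natural. A state is a positive semidefinite operator of unit trace, and a subscript on a state denotes a marginal. Powers and logarithms are taken on the support: if $A=\sum_a aP_a$, summed over the positive eigenvalues of $A\geq 0$, then $A^z=\sum_a a^zP_a$ and $\log A=\sum_a(\log a)P_a$. Thus $A^0$ projects onto $\supp A$, and $\|A^{iy}\|\le1$ for real $y$.

\begin{definition}[Information quantities]
The entropy of a state is $H(\sigma)=-\tr[\sigma\log\sigma]$. The relative entropy is $D(\sigma\|\tau)=\tr[\sigma(\log\sigma-\log\tau)]$ if $\supp\sigma\subseteq\supp\tau$, and $+\infty$ otherwise. The quantum mutual information and the Holevo information are
\begin{align*}
 I(A;B)_\sigma&=H(\sigma_A)+H(\sigma_B)-H(\sigma),\\
 \chi(\{Q(w),\sigma(w)\}_w)&=H\Bigl(\E_{W\sim Q}[\sigma(W)]\Bigr)-\E_{W\sim Q}[H(\sigma(W))].
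\end{align*}
For classical random variables, $I(S;W)=\E[\log r(S,W)]\geq 0$, where $r$ is the density of the joint law with respect to the product of the marginals. If there is no such density, $I(S;W)=+\infty$.
\end{definition}

We use the maximum modulus principle in the following standard form.

\begin{lemma}[Maximum modulus on a strip]\label{lem:strip}
If an entire function $F$ is bounded on the strip $0\le\re z\le\frac12$ and $|F|\le1$ on both edges, then $|F|\le1$ on the strip.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, we have $|F(z)/(1+\varepsilon z)|\le1$ on the boundary of the rectangle $[0,\frac12]+i[-T,T]$ once $T$ is large, and hence inside it. Let $T\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Framework and main result}

\subsection{The learning model}

We recall the setting of \cite{CGR24}. The classical data is $S\sim P^m$ on $\mathsf{Z}^m$. Given $S=s$, the quantum data is a state $\rho(s)$ on $\cH_\test\otimes\cH_\train$. The learner $\alg$ measures the training system with a POVM $\{E_s(w)\}_{w\in\mathsf{W}}$ and observes $W=w$ with probability $Q_s(w)=\tr[E_s(w)\rho_\train(s)]$. It then applies a channel $\Lambda_{s,w}$ from $\cH_\train$ to $\cH_\hyp$. The resulting state and its decoupled version are
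\begin{align*}
 \sigma(s,w)&=\frac{1}{Q_s(w)}(\mathrm{id}\otimes\Lambda_{s,w})\Bigl(\bigl(\one\otimes\sqrt{E_s(w)}\bigr)\rho(s)\bigl(\one\otimes\sqrt{E_s(w)}\bigr)\Bigr),\\
 \tau(s,w)&=\rho_\test(s)\otimes\sigma_\hyp(s,w).
\end{align*}
Where $Q_s(w)=0$, any fixed choice of state $\sigma(s,w)$ will do. For continuous $\mathsf W$, read $E_s$ and $Q_s$ as densities and sums over $w$ as integrals. We write $P^\alg$ for the law of $(S,W)$, and an unadorned $\E$ refers to this law. The proof uses only one property of the learner: since the channels preserve trace,
\begin{equation}\label{eq:marginal}
 \E[\sigma_\test(S,W)\mid S]=\sum_w\tr_\train\bigl[(\one\otimes E_S(w))\rho(S)\bigr]=\rho_\test(S).
\end{equation}

The loss is a family of Hermitian operators $L(s,w)$ on $\cH_\test\otimes\cH_\hyp$. Put
\[
 f(s,w)=\tr[L(s,w)\tau(s,w)],\qquad g(w)=\E_{S\sim P^m}[f(S,w)].
\]

\begin{definition}[Expected risks and generalization error]
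The expected empirical risk is $\hat R_\rho(\alg)=\E[\tr[L(S,W)\sigma(S,W)]]$, the expected true risk is $R_\rho(\alg)=\E[g(W)]$, and $\gen_\rho(\alg)=R_\rho(\alg)-\hat R_\rho(\alg)$.
\end{definition}

As these definitions presuppose, all maps are measurable and the expectations defining $g$ and the two risks are finite.

\subsection{The generalization bound and its proof}

\begin{definition}[Log-MGF bounds and their duals]\label{def:dual}
Let $\psi_\pm:\mathbb R\to\mathbb R$ be convex with $\psi_\pm(0)=\psi_\pm'(0)=0$, so that $\psi_\pm\ge0$. A function of $\lambda$ is \emph{bounded by $\psi_\pm$} if it is at most $\psi_+(\lambda)$ for $\lambda\ge0$ and at most $\psi_-(\lambda)$ for $\lambda<0$. With $\inf\emptyset=+\infty$, set
\[
 \psi_\pm^*(t)=\sup_{\lambda\in\mathbb R}\{\lambda t-\psi_\pm(\pm\lambda)\},\qquad
 \psi_\pm^{*-1}(u)=\inf\{t\ge0:\psi_\pm^*(t)>u\}.
\]
The same conventions apply to $\phi_\pm$. (Remark~\ref{rem:sign} explains the sign in $\psi_-(-\lambda)$.)
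\end{definition}

The next lemma contains all of the non-commutative work.

\begin{lemma}[Quantum decoupling]\label{lem:key}
For states $\sigma,\tau$ and Hermitian $K$,
\[
 \tr[\sigma K]\le D(\sigma\|\tau)+\log\tr[\tau e^K].
\]
\end{lemma}

\begin{proof}
We may assume that $\supp\sigma\subseteq\supp\tau$ and, after adding a multiple of $\one$ to $K$, that $\tr[\tau e^K]=1$. The function
\[
 F(z)=\tr[\sigma^{1-z}\tau^ze^{zK}]
\]
is a finite linear combination of exponentials $e^{az}$ with $a$ real, so it is entire and bounded on vertical strips. Since $\sigma\tau^0=\sigma$,
\[
 F(0)=1,\qquad F'(0)=\tr[\sigma K]-D(\sigma\|\tau).
\]
If $\re z=0$, then $F(z)$ is the expectation in the state $\sigma$ of the contraction $\sigma^{-z}\tau^ze^{zK}$, so $|F(z)|\le1$. If $\re z=\frac12$, then Cauchy--Schwarz for the Hilbert--Schmidt norm gives
\[
 |F(z)|^2\le\|\sigma^{1-z}\|_2^2\,\|\tau^ze^{zK}\|_2^2=\tr[\sigma]\,\tr[\tau e^K]=1.
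\]
By Lemma~\ref{lem:strip}, $\re F(x)\le1=F(0)$ for $0\le x\le\frac12$. Hence $F'(0)\le0$.
\end{proof}

\begin{theorem}[Expected generalization error bound \cite{CGR24}]\label{thm:main}
Assume that, for all $s\in\mathsf Z^m$ and $w\in\mathsf W$,
\begin{align}
 \lambda&\mapsto\log\tr\bigl[\tau(s,w)\,e^{\lambda(L(s,w)-f(s,w)\one)}\bigr]&&\text{is bounded by }\psi_\pm,\tag{QMGF}\label{eq:qmgf}\\
 \lambda&\mapsto\log\E_{S\sim P^m}\bigl[e^{\lambda(f(S,w)-g(w))}\bigr]&&\text{is bounded by }\phi_\pm.\tag{CMGF}\label{eq:cmgf}
\end{align}
Then
\[
 \pm\gen_\rho(\alg)\le\psi_\mp^{*-1}(J)+\phi_\mp^{*-1}\bigl(I(S;W)\bigr),
\]
where
\[
 J=\E\bigl[I(\test;\hyp)_{\sigma(S,W)}\bigr]+\E\bigl[\chi(\{Q_S(w),\sigma_\test(S,w)\}_w)\bigr].
\]
\end{theorem}

The channel $\Lambda_{s,w}$ does not affect the test marginal, so $\sigma_\test(s,w)$ is the post-measurement state denoted $\rho^\alg_\test(s,w)$ in \cite{CGR24}.

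\begin{proof}
Replacing $L$ by $-L$ exchanges the two claims, so we bound $-\gen_\rho(\alg)=\E[\tr[L\sigma]-g]$, omitting the arguments $(S,W)$. We may assume $I(S;W)<\infty$. Then $P^\alg$ has a density $r$ with respect to $P^m\otimes P^\alg_{\mathsf W}$, and $r>0$ almost surely under $P^\alg$.

First we identify $J$. By \eqref{eq:marginal}, $\sigma_\test$ almost surely gives no weight to the kernel of $\rho_\test$. Hence $\supp\sigma\subseteq\supp(\sigma_\test\otimes\sigma_\hyp)\subseteq\supp\tau$, and
\begin{equation}\label{eq:identity}
\begin{split}
 \E[D(\sigma\|\tau)]&=\E\bigl[H(\sigma_\hyp)-H(\sigma)-\tr[\sigma_\test\log\rho_\test]\bigr]\\
 &=\E\bigl[I(\test;\hyp)_\sigma+H(\rho_\test)-H(\sigma_\test)\bigr]=J,
\end{split}
\end{equation}
where the last two equalities use \eqref{eq:marginal}. In particular $J\ge0$, by Lemma~\ref{lem:key} with $K=0$.

Next, fix $\lambda,\mu>0$ and let $X=\mu(f-g)-\phi_+(\mu)$. Almost surely,
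\begin{align*}
 \lambda(\tr[L\sigma]-f)&\le D(\sigma\|\tau)+\psi_+(\lambda),\\
 \mu(f-g)&\le\log r+\phi_+(\mu)+(e^X/r-1).
\end{align*}
The first line is Lemma~\ref{lem:key} for $K=\lambda(L-f\one)$, together with \eqref{eq:qmgf}. The second is $x\le e^x-1$ at $x=X-\log r$. By \eqref{eq:cmgf}, $\E[e^X/r]\le\E_{P^m\otimes P^\alg_{\mathsf W}}[e^X]\le1$. Dividing the two lines by $\lambda$ and $\mu$, adding them, and taking the expectation therefore gives
\begin{equation}\label{eq:parametric}
 -\gen_\rho(\alg)\le\frac{J+\psi_+(\lambda)}{\lambda}+\frac{I(S;W)+\phi_+(\mu)}{\mu}.
\end{equation}

Finally, let $t\ge0$ satisfy $\psi_+^*(t)>J$. Then $\lambda t>J+\psi_+(\lambda)\ge0$ for some $\lambda$, which must be positive, and this $\lambda$ makes the first fraction smaller than $t$. Likewise, if $t'\geq0$ and $\phi_+^*(t')>I(S;W)$, some $\mu>0$ makes the second fraction smaller than $t'$. Taking the infimum over $t$ and $t'$ proves the claim.
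\end{proof}

\begin{remark}[The lower-tail dual]\label{rem:sign}
In \cite{CGR24}, the duals of $\psi_-$ and $\phi_-$ are written without the reflection $\lambda\mapsto-\lambda$. This makes no difference for even functions, such as the sub-gaussian ones. In general the reflection must be understood, because the hypotheses involve $\psi_-$ and $\phi_-$ only at negative arguments, which is also where the proof in \cite{CGR24} evaluates them. For example, take trivial quantum systems, a uniform bit $S=W$, and $L(s,w)=|s-w|$, so that $\gen_\rho(\alg)=\frac12$. The hypotheses hold with $\psi_\pm=0$, $\phi_+(\lambda)=\lambda^2/8$, and $\phi_-(\lambda)=\min\{\lambda,0\}^2/8$, but unreflected duals would give the upper bound $0$.
\end{remark}

\section{Applications}

\subsection{Sub-gaussian losses and the weakened quantum assumption}

For $\psi_\pm(\lambda)=\alpha^2\lambda^2/2$ and $\phi_\pm(\lambda)=\beta^2\lambda^2/2$ with $\alpha,\beta>0$, the duals are $t^2/(2\alpha^2)$ and $t^2/(2\beta^2)$. Theorem~\ref{thm:main} then gives the sub-gaussian bound of \cite{CGR24},
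\[
 |\gen_\rho(\alg)|\le\sqrt{2\alpha^2J}+\sqrt{2\beta^2I(S;W)}.
\]

To treat Lipschitz observables, \cite{CGR24} use a variant of \eqref{eq:qmgf} in which $\tr[\tau e^K]$, for $K=\lambda(L-f\one)$, is replaced by $\tr[e^{\log\tau+K}]$. (For singular $\tau$, all operators are compressed to $\supp\tau$.) Our proof covers this variant too. Applied on $\supp\tau$, with the maximally mixed state as reference and with the observable $\log\tau+K$, Lemma~\ref{lem:key} reads
\[
 \tr[\sigma K]\le D(\sigma\|\tau)+\log\tr[e^{\log\tau+K}].
\]
The rest of the argument is unchanged.

\subsection{Golden--Thompson as a generalization bound}

The following result plays no part in the proof above. It shows that Lemma~\ref{lem:key} is no stronger than the theorem requires.

\begin{proposition}\label{prop:converse}
The special case of Theorem~\ref{thm:main} with $|\mathsf Z|=1$ and $\cH_\hyp=\mathbb C$ implies Lemma~\ref{lem:key} for invertible reference states, and hence the Golden--Thompson inequality. The only other matrix inequality used in the deduction is $D\ge0$.
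\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\appendix
\section{Auxiliary Results and Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $\omega,\eta$ be states on $\mathbb C^d$ with $\eta$ invertible, and let $K$ be Hermitian. We hide one copy of $\omega$ among copies of $\eta$, as in the convex-split construction of \cite{ADJ17}. Take $\mathsf W=\{1,\dots,n\}$ and
\[
 \sigma(w)=\eta^{\otimes(w-1)}\otimes\omega\otimes\eta^{\otimes(n-w)},\qquad
 \rho=\frac1n\sum_{w=1}^n\sigma(w)\otimes|w\rangle\langle w|,
\]
where the last factor is the training system. The learner reads $w$ from this system and discards it. The loss $L(w)$ is $K$ acting on the $w$th test factor.

Every single-factor marginal of $\rho_\test$ equals $\eta_n=(1-\frac1n)\eta+\frac1n\omega$. Thus $-\gen_\rho(\alg)=\tr[(\omega-\eta_n)K]$, and the hypotheses of Theorem~\ref{thm:main} hold with
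\[
 \psi_\pm(\lambda)=\log\tr[\eta_ne^{\lambda K}]-\lambda\tr[\eta_nK],\qquad\phi_\pm=0.
\]
The classical term of the bound vanishes, and $J$ consists of the Holevo information alone:
\[
 J=\frac1n\sum_{w=1}^nD(\sigma(w)\|\eta^{\otimes n})-D(\rho_\test\|\eta^{\otimes n})\le D(\omega\|\eta).
\]
Since $\psi_+^*(t)\ge t-\psi_+(1)$, we have $\psi_+^{*-1}(J)\le J+\psi_+(1)$. The theorem therefore yields
\[
 \tr[\omega K]\le D(\omega\|\eta)+\log\tr[\eta_ne^K],
\]
and letting $n\to\infty$ gives Lemma~\ref{lem:key} for the pair $\omega,\eta$.

For Hermitian $A,B$, now choose $\omega=e^{A+B}/\tr[e^{A+B}]$, $\eta=e^A/\tr[e^A]$, and $K=B$. Then
\[
 \log\frac{\tr[e^{A+B}]}{\tr[e^A]}=\tr[\omega B]-D(\omega\|\eta)\le\log\frac{\tr[e^Ae^B]}{\tr[e^A]},
\]
which is the Golden--Thompson inequality.
\end{proof}

\end{document}
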